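# A SHORT CONVERGENCE PROOF FOR SEN'S BRANCH AND BOUND PROCEDURE WITH CONCAVE NONDECREASING ARC COSTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Given requirements between pairs of nodes are to be routed through an uncapacitated network whose arc costs are concave and nondecreasing. Sen proposed a branch and bound procedure for this problem. His main theorem states that, given valid initial bounds on the arc flows, it stops within any prescribed $\epsilon>0$ of the global minimum. The theorem is proved here from the definition of concavity by one induction. The proof uses no continuity, derivatives, limits or extreme points, and it also covers $\epsilon=0$. The idea that only finitely many cut points can occur is credited to Soland. For $\epsilon>0$, a second argument avoids that idea and bounds the depth of the search tree.

## CHAPTER 1

### 1.1 Introduction

A planner of telephone lines saves money by collecting many channels on a few routes. This economy of scale makes the cost of an arc concave in its flow, and a routing may then be locally best without being the cheapest.

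Sen [S-1] searches for the cheapest routing by replacing each cost curve with a chord over an interval of flows. He solves the resulting shortest chain problem and cuts an interval where its chord fits badly. His guarantee of global accuracy, Convergence Theorem 4.1 of [S-1], is the subject of this paper.

### 1.2 The Difficulty in the Original Proof

Sen argues that the chords approach the cost curves as the intervals shrink. This requires continuity and bounds on derivatives. It also requires separate discussions of jumps at zero and of cuts that crowd toward an endpoint.

A small example shows why approximation is an awkward tool here. Let an arc cost 2 dollars if it is used and nothing otherwise. The chord over $[0,u]$ errs by nearly 2 dollars near zero, however small $u$ is. But if the whole network has to carry just one channel, the procedure only ever puts flow 0 or 1 on this arc. After one cut at 1, neither new chord underestimates the cost of either flow, and neither new interval is ever cut. It is therefore better to count the possible cuts than to estimate the errors.

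### 1.3 Arc-Chain Formulation

The network has $M$ arcs. Certain pairs of nodes $ij$ have requirements $r_{ij}>0$, and each such pair is connected. A feasible flow assigns nonnegative amounts, with total at least $r_{ij}$, to the loopless chains joining each pair. Let $S$ be the set of resulting vectors $Y=(y_1,\dots,y_M)$ of arc flows. The problem is

$$\text{Minimize } Z(Y)=\sum_{m=1}^M f_m(y_m)\quad\text{subject to } Y\in S,$$

where each $f_m:[0,\infty)\to\mathbb R$ is concave and nondecreasing. A jump at zero is allowed.

The procedure starts from a box $B_0=\prod_m[0,U_m]$ with all $U_m>0$. The bounds $U_m$ are called *valid* if $Z$ has the same infimum on $S\cap B_0$ as on $S$. Bounds respected by an optimal solution, as Sen's initial step demands, are valid.

His default bounds are valid as well. Delete the arcs that lie on no chain, and let $U_m$ be the sum of the $r_{ij}$ over the pairs having a chain through $m$. Scaling each pair's chain flows down to total $r_{ij}$ moves any $Y\in S$ into $S\cap B_0$ without raising its cost.

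## CHAPTER 2

Before giving the proof, we review the work on which it rests.

J. E. Falk and R. M. Soland [F-1] developed branch and bound over rectangles for separable nonconvex programs. Sen adapted their method and that of D. Walkup [W-1]. He dropped the interval constraints from the subproblems, so that these became shortest chain problems.

The closest work is that of Soland [S-3], who gave a simplified finite algorithm for separable concave minimization over polyhedra. The argument, which I cite from memory, runs as follows. The subproblem solutions are vertices of one fixed polyhedron, so only finitely many rectangles can arise. No rectangle recurs, so the process stops. Accuracy follows separately, because the rectangles always cover the region searched. This is the simplest earlier argument known to me.

J. P. Shectman and N. V. Sahinidis [S-2] proved finiteness for exhaustive rectangular subdivisions that branch at the incumbent when possible. M. Brun and X. A. Sun [B-1] proved it for a method of successive piecewise linear approximation. These results concern other procedures.

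The proof in Chapter 3 keeps Soland's idea of a finite supply of cut points and shortens the rest. Sums of requirements replace the vertices of a polyhedron. Nothing has to be shown about different branches being disjoint or about rectangles recurring. Termination and accuracy come from the same induction. The saving over Sen's proof is large. The saving over the vertex-counting argument is modest, and lies in these omissions rather than in a new principle. No result of the papers above is used in the proof.

## CHAPTER 3

### 3.1 Definitions

Let $B=\prod_m[l_m,u_m]$ be a box with $0\le l_m<u_m$. The *chord* $c_m$ is the affine function that agrees with $f_m$ at $l_m$ and $u_m$. The *error* is $e_m=f_m-c_m$, and the *linearized cost* is $L_B(Y)=\sum_m c_m(y_m)$.

**Lemma 3.1:**

*$e_m\ge0$ on $[l_m,u_m]$, and $e_m\le0$ outside $(l_m,u_m)$.*

**Proof:**

The function $e_m$ is concave and vanishes at $l_m$ and $u_m$. At the middle one of three points, it is at least a positively weighted average of its values at the other two. Apply this to $l_m$, $u_m$ and any third point. ||

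### 3.2 The Linearized Problem

Use the slope of $c_m$, which is nonnegative, as the length of arc $m$. Send each requirement entirely along one shortest loopless chain, and call the resulting flow vector $Y_B$. It need not lie in $B$.

Apart from a constant, $L_B$ is the sum over all chains of flow times length. Hence **$Y_B$ minimizes $L_B$ over $S$**.

Every coordinate of $Y_B$ belongs to the finite set $T$ of sums of subsets of the requirements.

### 3.3 Algorithm

The following is Sen's procedure, without his scheme for numbering the subproblems. The tolerance is $\epsilon$.

**Step 1:** Put $B_0$ on a list. Set $Y^{best}=Y_{B_0}$. Throughout, $Z^{best}$ denotes $Z(Y^{best})$.

**Step 2:** Discard every listed box $B$ with $L_B(Y_B)\ge Z^{best}-\epsilon$. If none remains, stop and return $Y^{best}$.

**Step 3:** Select a listed box $B$ with the least $L_B(Y_B)$. Write $Y_B=(y_m)$, and choose an arc $s$ with the greatest error $e_s(y_s)$. Replace $B$ on the list by its two *children*, obtained by changing $[l_s,u_s]$ to $[l_s,y_s]$ and to $[y_s,u_s]$.

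**Step 4:** For each child $C$, compute $Y_C$ and make it the new $Y^{best}$ if $Z(Y_C)<Z^{best}$. Return to Step 2.

**Convergence Theorem 3.1:**

*Let every $f_m$ be concave and nondecreasing, and let $\epsilon\ge0$. The algorithm is well defined and stops after finitely many steps. It returns $Y^{best}\in S$ with*

$$Z(Y^{best})\le Z(Y)+\epsilon\quad\text{for all }Y\in S\cap B_0 .$$

*In particular, if the initial bounds are valid, its cost is within $\epsilon$ of the global optimum.*

**Proof:**

A box $B$ selected in Step 3 has survived Step 2, and $Y_B$ has already been compared with $Y^{best}$. Thus

$$L_B(Y_B)+\epsilon<Z^{best}\le Z(Y_B).\tag{3.1}$$

So $e_s(y_s)>0$, and Lemma 3.1 gives $l_s<y_s<u_s$. The cut can therefore be made. Since $y_s\in T$, both children have a smaller value than $B$ of the count

$$w(B)=\sum_m\bigl|\,T\cap(l_m,u_m)\,\bigr| .$$

We prove the following for every box $B$ that enters the list, by induction on $w(B)$.

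> $B$ has finitely many descendants. If the algorithm stops with $Z^{best}=z$, then $z-\epsilon\le Z(Y)$ for all $Y\in S\cap B$.

If $B$ is cut, the statement holds for its two children. Their union is $B$, so it holds for $B$.

If $B$ is never cut, it has no descendants. If the algorithm stops, $B$ has been discarded. As $Z^{best}$ never increases, every $Y\in S\cap B$ satisfies

$$z-\epsilon\le L_B(Y_B)\le L_B(Y)\le Z(Y),$$

where the last inequality is Lemma 3.1. This completes the induction.

Now take $B=B_0$. Each iteration solves two shortest chain problems and creates two descendants of $B_0$. Hence the algorithm stops, and the asserted inequality holds. ||

### 3.4 Remarks

(i) The proof allows any listed box to be selected, any arc with positive error to be cut, and any resolution of ties.

(ii) Sen solves the subproblem of the right-hand child by updating the parent's shortest distances. This is one way of computing $Y_C$. If the parent's slope on arc $s$ is $b$, the child's is $b-e_s(y_s)/(u_s-y_s)<b$. Thus a single arc has been shortened. Each new distance is the smaller of the old distance and the best distance using that arc once, in either direction.

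(iii) Take $\epsilon=0$ and the default bounds. The theorem then shows that the minimum is attained with a single chain for each pair. Sen obtains this from his lemmas on extreme points; here it is a consequence of the theorem.

## CHAPTER 4

This chapter is not needed for the proof just given.

### 4.1 A Bound on the Depth of the Tree

The set $T$ can be exponentially large. For $\epsilon>0$ there is another reason for termination, which uses only the fact that a positive flow cannot be very small. Let $r$ be the least requirement, $F_m=f_m(U_m)-f_m(0)$, and $\ln^+t=\max(0,\ln t)$.

**Proposition 4.1:**

*Let every $f_m$ be concave and nondecreasing, and let $\epsilon>0$. In the algorithm of Section 3.3, the number of ancestors of any box is at most*

$$\frac M\epsilon\sum_{m=1}^M F_m\Bigl(1+\ln^+\frac{U_m}{r}\Bigr).$$

**Proof:**

Consider one cut, omit the subscript $s$, and let $b\ge0$ be the slope of the chord. By (3.1) and the choice of arc, $e(y)>\epsilon/M$. Also $y>l\ge0$, so $y\ge r$.

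Lemma 3.1 gives $c(0)\ge f(0)$, whence $bu=f(u)-c(0)\le F$. Since $f$ and $c$ are nondecreasing,

$$e(y)\le f(y)-f(l)\qquad\text{and}\qquad e(y)\le f(u)-c(y)=b(u-y)\le F\Bigl(1-\frac yu\Bigr)\le F\ln\frac uy .$$

Passing to the right-hand child therefore raises $f(l)$ by at least $e(y)$. Passing to the left-hand child lowers $F\ln u$ by at least $e(y)$ and leaves $u\ge r$.

Along one line of descent, the errors at the cuts of arc $m$ thus total at most $F_m+F_m\ln^+(U_m/r)$. Each of these errors exceeds $\epsilon/M$. Summing over the arcs gives the bound. ||

The logarithmic scale is akin to that in the piecewise linear approximations of T. L. Magnanti and D. Stratila [M-1].

### 4.2 Limitations and Future Research Directions

Proposition 4.1 limits the depth only. The number of boxes may be exponential in the depth, so Sen's difficulty with storage is not removed. The bound does show that a generous $U_m$ costs only logarithmically in depth, apart from its effect on $F_m$. It would be useful to know for which networks the number of boxes is similarly insensitive to the initial bounds.

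## APPENDIX A

Sen also proves finite convergence of B. Yaged's local procedure [Y-1]. For completeness, a short argument follows. It is the standard one for successive linearization; see O. L. Mangasarian [M-2].

Let the costs be concave and nondecreasing. Given a routing with one chain per pair and arc flows $Y$, take the right-hand derivatives $g_m=D^+f_m(y_m)\in[0,\infty]$ as lengths. Reroute along shortest chains to obtain $Y'$. Stop if $Z(Y')=Z(Y)$, and otherwise repeat from $Y'$.

**Proposition A.1:**

*This procedure stops after finitely many iterations. When it stops, every chain of the routing $Y$ is shortest for the lengths $g_m$.*

This is the first-order condition by which Sen recognizes convergence in [S-1, Section 3.3].

**Proof:**

An infinite length can occur only where $y_m=0$. So the old chains have finite length, and hence so do the new ones. Arcs of infinite length carry no flow in either routing and may be ignored. Let $d_{ij}$ and $d'_{ij}$ be the lengths of the old and new chains. By concavity,

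$$Z(Y')-Z(Y)\le\sum_m g_m(y'_m-y_m)=\sum_{ij}r_{ij}(d'_{ij}-d_{ij})\le0 .$$

There are finitely many routings, so eventually $Z(Y')=Z(Y)$. Every term of the last sum is nonpositive, so then $d_{ij}=d'_{ij}$ for all pairs. ||

## REFERENCES

B-1 Brun, M. and X. A. Sun, "BattOpt: Optimal Facility Planning for Electric Vehicle Battery Recycling," arXiv:2407.00864, (2024).

F-1 Falk, J. E. and R. M. Soland, "An Algorithm for Separable Nonconvex Programming Problems," Management Science, Vol. 15, No. 9, pp. 550-569, (1969).

M-1 Magnanti, T. L. and D. Stratila, "Separable Concave Optimization Approximately Equals Piecewise-Linear Optimization," arXiv:1201.3148, (2012).

M-2 Mangasarian, O. L., "Solution of General Linear Complementarity Problems via Nondifferentiable Concave Minimization," Mathematical Programming Technical Report 96-10, University of Wisconsin, Madison, (1996).

S-1 Sen, S., "A Multi-Commodity Concave Cost Minimization Problem for Communication Networks," ORC 72-5, Operations Research Center, University of California, Berkeley, (1972).

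S-2 Shectman, J. P. and N. V. Sahinidis, "A Finite Algorithm for Global Minimization of Separable Concave Programs," Journal of Global Optimization, Vol. 12, pp. 1-36, (1998).

S-3 Soland, R. M., "Optimal Facility Location with Concave Costs," Operations Research, Vol. 22, No. 2, pp. 373-382, (1974).

W-1 Walkup, D., "On Branch and Bound Method for Separable Concave Program," Boeing Scientific Research Laboratory manuscript, as cited in [S-1].

Y-1 Yaged, B., Jr., "Minimum Cost Routing for Static Network Models," Networks, Vol. 1, No. 2, pp. 139-172, (1971).
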